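# Elementary Convergence Proofs for Generalized Newton Methods for Cracks with Nonpenetration

Claude

*Autonomous unpublished manuscript*

Short proofs are given for the local and global convergence theorems of Hintermüller, Kovtunenko, and Kunisch on semismooth Newton methods for elastic bodies with nonpenetrating cracks. For the continuous problem with a fixed penalty parameter, local superlinear convergence is derived from Korn's inequality and the trace theorem by integrating one pointwise inequality. No result on generalized differentiability or superposition operators is used. For starting points near the solution, the same inequality reduces the error in $n$ steps by a factor $(Cn^{-1/4})^n$, without strict complementarity. For the discrete problem, finite termination from every starting point is proved when the reduced stiffness matrix has the form $K+S$, with $K$ a nonsingular M-matrix and $\|K^{-1}\|_1\|S\|_1<1/2$.

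*Keywords: semismooth Newton method; active sets; superlinear convergence; M-matrix; cracks with nonpenetration*

## 1. INTRODUCTION

The subject of this article is the convergence of active set iterations for an elastic body with a crack whose faces may touch but not overlap. The displacement of such a body solves a problem of the form

$$\text{minimize } \tfrac12 a(u,u)-\ell(u)\qquad\text{over } u\in H \text{ subject to } \Lambda u\ge 0, \tag{1}$$

where $a$ is the energy form, $\ell$ is the load, and $\Lambda u$ is the opening of the crack; see [1]. Hintermüller, Kovtunenko, and Kunisch [2] analyzed two semismooth Newton methods for (1). Their function space theorem [2, Theorem 2.1] asserts local superlinear convergence for a penalized version of (1). For the discretized problem they obtained fast local convergence and, for small perturbations of M-matrices, global convergence [2, Theorems 3.1 and 3.2].

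The proof of the function space theorem rests on the generalized differentiability of the min-operator,

$$\|\min(w+h,0)-\min(w,0)-\chi_{\{w+h<0\}}h\|_{L^2}=o(\|h\|_{L^p}),\qquad p>2, \tag{2}$$

which is quoted from Hintermüller, Ito, and Kunisch [3, Appendix A]. There the set on which the sign changes is split at a fixed level of $|w|$, the measures of the two parts are estimated separately, and Hölder's inequality is applied. A general theory is due to Ulbrich [4]. The simplest earlier approach known to us is Schiela's [5]. It writes the remainder as $h$ times a bounded quotient, proves a continuity lemma for the superposition operator of that quotient, and then applies Hölder's inequality. The lemma uses almost everywhere convergent subsequences and dominated convergence. Recent treatments follow this route; see [6, Theorem 14.11] and [7, Section 6.1].

The global theorem is obtained in [2] by passing through two reduced problems and quoting [8, Theorem 3.2]. The underlying argument goes back to [3]. It takes the sum of the components as a merit function and controls the inverses of the principal submatrices by Neumann series.

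Our aim is to prove these theorems directly. In function space, (2) and its proof are replaced by the pointwise inequality (10), with a threshold proportional to the current error. The resulting estimate can also be summed over the iterations. This gives an explicit local rate without the growth conditions on the sets $\{0<|w|\le\delta\}$ under which orders of convergence are obtained in [4, 5]. In the discrete case, one inequality for the negative part of the step replaces the reduced problems and the Neumann series, and makes the admissible size of the perturbation explicit. The supplementary monotonicity results [2, Theorems 3.3 and 3.4], which need further sign conditions, are not treated.

Section 2 states the penalized problem and the algorithm, and proves the function space theorem and the rate. Section 3 deals with the discretized problem, first locally and then globally.

## 2. CONVERGENCE FOR THE CONTINUOUS PROBLEM

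### 2.1. The Crack Model

We work in the setting of [2]. Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain. The body is clamped on a part $\Gamma_D$ of $\partial\Omega$ of positive measure and loaded by a traction $g\in L^2(\Gamma_N)^d$ on the remaining part $\Gamma_N$. The crack $\Gamma_C$ is a sufficiently smooth curve or surface inside $\Omega$, without self-intersections, with unit normal $\nu$ and finite measure $|\Gamma_C|$. On the domain $\Omega_C=\Omega\setminus\bar\Gamma_C$ we set

$$H=\{v\in H^1(\Omega_C)^d: v=0\text{ on }\Gamma_D\},$$

$$a(u,v)=\int_{\Omega_C}c_{ijkl}\,\varepsilon_{kl}(u)\varepsilon_{ij}(v)\,dx,\qquad \ell(v)=\int_{\Gamma_N}g_iv_i\,ds,\qquad \Lambda v=[\![v_i]\!]\nu_i .$$

In these three formulas repeated indices are summed, $\varepsilon(v)$ is the symmetric gradient, and $[\![v]\!]$ is the jump across $\Gamma_C$. The elasticity tensor $c$ is bounded, symmetric, and uniformly positive definite on symmetric matrices. We write $\|\cdot\|$ for the norm of $H^1(\Omega_C)^d$, $\|\cdot\|_q$ for that of $L^q(\Gamma_C)$, and $\chi_A$ for the characteristic function of a set $A$.

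We use the same two classical facts as [2]. The first is Korn's inequality (see [1]): there is $c_0>0$ with

$$a(v,v)\ge c_0\|v\|^2\qquad\text{for all } v\in H. \tag{3}$$

The second is the trace theorem, applied on each side of the crack: there are $p\in(2,\infty)$ and $c_1>0$ with

$$\|\Lambda v\|_2\le c_1\|v\|,\qquad \|\Lambda v\|_p\le c_1\|v\|\qquad\text{for all } v\in H. \tag{4}$$

One may take $p=4$, because the trace operator $H^1(O)\to L^4(\partial O)$ is bounded for every bounded Lipschitz domain $O$ in dimension two or three [9, Chapter 2, Section 4].

### 2.2. The Newton Algorithm for the Penalized Problem

Fix $\gamma>0$. The functional $\frac12a(u,u)-\ell(u)+\frac\gamma2\|\min(\Lambda u,0)\|_2^2$ is differentiable, strictly convex, and coercive on $H$. Its unique minimizer $u^\gamma$ is characterized by

$$a(u^\gamma,v)+\int_{\Gamma_C}\mu^\gamma\Lambda v\,ds=\ell(v)\quad\text{for all } v\in H,\qquad \mu^\gamma=\gamma\min(\Lambda u^\gamma,0). \tag{5}$$

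The method of [2] for solving (5) is the following.

**Algorithm 1.**

**(0)** *Take $u^{(0)}\in H$ and $n=0$.*

**(1)** *Put $A_n=\{x\in\Gamma_C:\Lambda u^{(n)}(x)<0\}$.*

**(2)** *Stop if $n\ge1$ and $A_n=A_{n-1}$.*

**(3)** *Determine $u^{(n+1)}\in H$ and $\mu^{(n+1)}$ from*

$$a(u^{(n+1)},v)+\int_{\Gamma_C}\mu^{(n+1)}\Lambda v\,ds=\ell(v)\quad\text{for all } v\in H,\qquad \mu^{(n+1)}=\gamma\chi_{A_n}\Lambda u^{(n+1)}. \tag{6}$$

**(4)** *Increase $n$ by one and return to step* 1.

Problem (6) is uniquely solvable by the Lax–Milgram lemma. If $A_n=A_{n-1}$, then $(u^{(n)},\mu^{(n)})$ solves (5) and further steps would reproduce it. We may therefore ignore step 2. The errors are denoted by

$$e_n=u^{(n)}-u^\gamma,\qquad t_n=\|e_n\|,\qquad E_{n+1}=t_{n+1}+\|\mu^{(n+1)}-\mu^\gamma\|_2\qquad(n\ge0).$$

The next statement is [2, Theorem 2.1], together with the estimate [2, (18)].

**Theorem 2.1.** *Let $\gamma>0$ be fixed. For every $\theta>0$ there is $\rho(\theta)>0$, independent of $n$ and $u^{(0)}$, such that*

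$$t_n\le\rho(\theta)\quad\Longrightarrow\quad E_{n+1}\le\theta\,t_n. \tag{7}$$

*In particular, if $\|u^{(0)}-u^\gamma\|\le\rho(1/2)$, then $(u^{(n)},\mu^{(n)})$ converges q-superlinearly to $(u^\gamma,\mu^\gamma)$ in $H^1(\Omega_C)^d\times L^2(\Gamma_C)$.*

**Proof.** Put $w=\Lambda u^\gamma$, and let $D_n\subset\Gamma_C$ be the set where exactly one of $w$ and $\Lambda u^{(n)}=w+\Lambda e_n$ is negative. Since $(\chi_{A_n}-\chi_{\{w<0\}})w=\chi_{D_n}|w|$, we have

$$\mu^{(n+1)}-\mu^\gamma=\gamma\chi_{A_n}\Lambda e_{n+1}+\gamma\chi_{D_n}|w|. \tag{8}$$

Subtract (5) from (6) and take $v=e_{n+1}$. Dropping the nonnegative integral over $A_n$ and using (3) and (4), we get $c_0t_{n+1}^2\le\gamma c_1t_{n+1}\|\chi_{D_n}w\|_2$. With (8) this gives

$$E_{n+1}\le C_1\|\chi_{D_n}w\|_2,\qquad C_1=\gamma+(1+\gamma c_1)\gamma c_1/c_0. \tag{9}$$

If $t_n=0$, then $D_n$ is a null set and $E_{n+1}=0$. So let $t_n>0$.

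On $D_n$ zero lies between $w$ and $w+\Lambda e_n$, so $|w|\le|\Lambda e_n|$ there. Also $w^2\le\delta^{2-p}|w|^p$ wherever $|w|>\delta>0$. Hence, for every $\delta>0$,

$$\chi_{D_n}w^2\le\chi_{\{|w|\le\delta\}}w^2+\delta^{2-p}|\Lambda e_n|^p\qquad\text{on }\Gamma_C. \tag{10}$$

Integrate this with $\delta=kt_n$, where $k>0$ is arbitrary. By (9) and (4), with $C=C_1^2\max(1,c_1^p)$,

$$\frac{E_{n+1}^2}{t_n^2}\le C\int_{\{|w|\le kt_n\}}\frac{w^2}{t_n^2}\,ds+Ck^{2-p}. \tag{11}$$

Choose $k$ so large that the last term is at most $\theta^2/2$. For $t_n\le\rho$ the first term is at most $Ck^2\,|\{0<|w|\le k\rho\}|$. These sets decrease to the empty set as $\rho\downarrow0$, so this bound is also at most $\theta^2/2$ for some $\rho=\rho(\theta)>0$. This proves (7).

If $t_0\le\rho(1/2)$, induction gives $t_{n+1}\le E_{n+1}\le t_n/2$ for all $n$. Thus $t_n\to0$, and for each $\theta>0$ we obtain $E_{n+1}\le\theta t_n\le\theta E_n$ for all large $n$. ∎

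**Remark 2.1.** The energy estimate (9) is the one used in [2]. The bound $|w|\le|\Lambda e_n|$ on $D_n$ and the sets $\{0<|w|\le\delta\}$ already occur in [3], and truncation against a higher power is familiar from proofs of uniform integrability. The simplification comes from tying the threshold $\delta$ to $t_n$ and, below the threshold, bounding the remainder by $|w|$ instead of the increment $|\Lambda e_n|$. The iterate then enters the right-hand side of (11) only through the number $t_n$. One therefore never has to show that $|D_n|\to0$, or that any function of the iterates converges in measure or almost everywhere. The subsequences, the dominated convergence theorem, and the Hölder estimate of the remainder all drop out.

For the same reason, (11) can be summed over $n$. This yields a rate that is not contained in [2].

**Corollary 2.1.** *Let $\gamma>0$ be fixed and $\|u^{(0)}-u^\gamma\|\le\rho(1/2)$. Then*

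$$E_n\le\big(C_*\,n^{-\beta}\big)^n\,\|u^{(0)}-u^\gamma\|\qquad\text{for all } n\ge1,\qquad \beta=\frac12-\frac1p, \tag{12}$$

*where $C_*$ depends only on $\gamma$, $c_0$, $c_1$, $p$, and $|\Gamma_C|$. The choice $p=4$ gives $\beta=1/4$.*

**Proof.** We may assume $t_0,\dots,t_{n-1}>0$, since otherwise $E_n=0$. At each point of $\Gamma_C$, every term of the sequence $w^2/t_j^2$ is at least four times the preceding one. The terms not exceeding $k^2$ therefore sum to at most $\frac43k^2$. Averaging (11) with $k=n^{1/p}$, we find

$$\frac1n\sum_{j=0}^{n-1}\frac{E_{j+1}^2}{t_j^2}\le C\Big(\frac{4k^2|\Gamma_C|}{3n}+k^{2-p}\Big)=C_*^2\,n^{-2\beta},\qquad C_*^2=C\big(\tfrac43|\Gamma_C|+1\big).$$

As $t_j\le E_j$ for $j\ge1$, we have $E_n/t_0\le\prod_{j=0}^{n-1}E_{j+1}/t_j$. The inequality of the arithmetic and geometric means now gives (12). ∎

The last step is a standard device for explicit superlinear rates, used for quasi-Newton methods in [10], for example. The constant $C_*$ does not depend on the load. The radius $\rho(1/2)$ may depend on it, and no uniformity in $\gamma$ is asserted.

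## 3. CONVERGENCE FOR THE DISCRETIZED PROBLEM

After discretization, (1) becomes

$$\text{minimize } \tfrac12u^\top Lu-f^\top u\qquad\text{over } u\in\mathbb R^N\text{ subject to }\Lambda u\ge0.$$

Here $L$ is symmetric and positive definite, and $\Lambda\in\mathbb R^{m\times N}$ has rank $m$. The particular form of $\Lambda$ in [2] plays no role in the proofs. The minimizer and its multiplier form the unique solution $y^*=(u^*,\lambda^*)$ of

$$Lu-\Lambda^\top\lambda=f,\qquad \Lambda u\ge0,\qquad\lambda\ge0,\qquad\lambda^\top\Lambda u=0. \tag{13}$$

Inequalities and absolute values for vectors and matrices are understood entrywise.

### 3.1. The Active Set Algorithm and Its Local Convergence

Fix $\alpha>0$ and write $y^{(n)}=(u^{(n)},\lambda^{(n)})$ and $v^{(n)}=\Lambda u^{(n)}$. The semismooth Newton method of [2] for (13) reads as follows.

**Algorithm 2.**

**(0)** *Take $y^{(0)}\in\mathbb R^N\times\mathbb R^m$ and $n=0$.*

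**(1)** *Put*

$$A_n=\{i:\alpha\lambda_i^{(n)}>v_i^{(n)}\},\qquad I_n=\{i:\alpha\lambda_i^{(n)}\le v_i^{(n)}\}. \tag{14}$$

**(2)** *Stop if $n\ge1$ and $A_n=A_{n-1}$.*

**(3)** *Determine $y^{(n+1)}$ from*

$$Lu^{(n+1)}-\Lambda^\top\lambda^{(n+1)}=f,\qquad v^{(n+1)}=0\text{ on }A_n,\qquad\lambda^{(n+1)}=0\text{ on }I_n. \tag{15}$$

**(4)** *Increase $n$ by one and return to step* 1.

System (15) is the optimality system of a strictly convex quadratic problem with linearly independent equality constraints. It thus has exactly one solution, which is determined by $A_n$. If the algorithm stops, then (14) and (15) give $v^{(n)}=0<\lambda^{(n)}$ on $A_n$ and $\lambda^{(n)}=0\le v^{(n)}$ on $I_n$, so $y^{(n)}=y^*$.

The local superlinear convergence in [2, Theorem 3.1] follows from a known one-step property of such methods; compare [11]. We include the proof for completeness.

**Theorem 3.1.** *If $y^{(0)}$ is sufficiently close to $y^*$, then $y^{(1)}$ and all later iterates equal $y^*$.*

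**Proof.** The number $\alpha\lambda_i^*-(\Lambda u^*)_i$ is positive if $\lambda_i^*>0$ and negative if $(\Lambda u^*)_i>0$. For $y^{(0)}$ near $y^*$, indices of the first kind therefore lie in $A_0$ and those of the second kind in $I_0$. Hence $y^*$ solves (15) for $n=0$, and $y^{(1)}=y^*$. The same argument applies to each later step. ∎

### 3.2. Global Convergence

Define the reduced stiffness matrix

$$M=(\Lambda L^{-1}\Lambda^\top)^{-1}.$$

This is the matrix $\hat M=(\hat\Lambda\hat L^{-1}\hat\Lambda^\top)^{-1}$ of [2], because there $\Lambda=(\mathbf 0,\hat\Lambda)$ and the inverse of the Schur complement $\hat L$ is the lower right block of $L^{-1}$. A nonsingular M-matrix is an invertible matrix $K$ with $K_{ij}\le0$ for $i\ne j$ and $K^{-1}\ge0$. From now on $\|\cdot\|_1$ denotes the vector 1-norm and the induced matrix norm.

The next statement is [2, Theorem 3.2], with an explicit bound in place of the requirement that $\|S\|_1$ be sufficiently small.

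**Theorem 3.2.** *Let $M=K+S$, where $K$ is a nonsingular M-matrix and $\kappa:=\|K^{-1}\|_1\|S\|_1<1/2$. Then, for every $f$ and every $y^{(0)}$, Algorithm* 2 *stops at $y^*$ after finitely many steps. In particular, the convergence is superlinear.*

**Proof.** Suppose that the algorithm never stops. Let $n\ge1$ and $z=v^{(n+1)}-v^{(n)}$. The first equation of (15), used for two consecutive steps, gives $Mz=\lambda^{(n+1)}-\lambda^{(n)}$. In particular $z\ne0$, since otherwise $A_{n+1}=A_n$.

For each $i$, one of the numbers $v_i^{(n)}$ and $\alpha\lambda_i^{(n)}$ is zero, so the smaller one is nonpositive. By (14) and (15),

$$z_i=-v_i^{(n)}\ge0\quad\text{for } i\in A_n,\qquad (Mz)_i=-\lambda_i^{(n)}\ge0\quad\text{for } i\in I_n. \tag{16}$$

Write $z=z^+-z^-$ with $z^\pm=\max(\pm z,0)$. We claim that

$$Kz^-\le|Sz|. \tag{17}$$

If $z_i\ge0$, then $(Kz^-)_i\le0$, because only off-diagonal entries of $K$ contribute. If $z_i<0$, then $(Kz^+)_i\le0$ for the same reason, and $(Mz)_i\ge0$ by (16). In this case

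$$(Kz^-)_i\le-(Kz)_i=(Sz)_i-(Mz)_i\le(Sz)_i,$$

which proves (17).

Multiplying (17) by $K^{-1}\ge0$ gives $0\le z^-\le K^{-1}|Sz|$, and so $\|z^-\|_1\le\kappa\|z\|_1$. Consequently

$$\sum_iz_i=\|z\|_1-2\|z^-\|_1\ge(1-2\kappa)\|z\|_1>0.$$

Thus $\sum_iv_i^{(n)}$ increases strictly for $n\ge1$. This is impossible, since $v^{(n)}$ is determined by $A_{n-1}$ and takes at most $2^m$ values. Hence the algorithm stops, and by Section 3.1 it stops at $y^*$. ∎

**Remark 3.1.** The merit function $\sum_iv_i$ is taken from [3]. What differs is the proof that it increases. Inequality (17), a discrete analogue of Kato's inequality [12], holds on the whole index set. Therefore only $K$ itself is inverted, and nothing about M-matrices is needed beyond their definition.
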